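\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}{Corollary}[theorem]
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\Pb}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\Log}{\operatorname{Log}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title[Permutation matrices and the moment problem]{The moment problem for the limiting characteristic polynomial of random permutation matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Inside the unit disc, the characteristic polynomial of a uniform permutation matrix converges in law to a random function $Z$. Zeindler computed the moments of $Z(x)$ and asked whether they determine its law. We show that they do so exactly for $x\in[0,1)$. More generally, the joint integer moments on a nonempty finite set $A$ of nonzero points determine the joint law if and only if $A$ meets $(0,1)$. They also determine it if $\sum_{x\in A}(1-|x|)=\infty$. The exponent in this condition is optimal: we construct $A\subset(-1,0)$ with $\sum_{x\in A}(1-|x|)^\beta=\infty$ for all $\beta<1$, and a process on $A$ which has the joint moments of $Z$ but vanishes identically with probability close to $1$. For $x\notin[0,1)$ we also find the critical density of real exponents needed to determine the law of $|Z(x)|$.
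\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Since the work of Keating and Snaith \cite{KS}, moments have been a main source of information on random characteristic polynomials. For a uniformly chosen $n\times n$ permutation matrix $g$ with $C_m^{(n)}$ cycles of length $m$, the polynomial is
$$Z_n(x):=\det(I-xg)=\prod_{m=1}^n(1-x^m)^{C_m^{(n)}}.$$
Its behaviour on the unit circle is the subject of \cite{HKOS} and \cite{CZ}. We work in the open unit disc $\D$. Let $Y_1,Y_2,\dots$ be independent Poisson variables with $\E{Y_m}=1/m$, and put
$$Z(x):=\prod_{m=1}^\infty(1-x^m)^{Y_m},\qquad x\in\D.$$
With $\N=\{0,1,\dots\}$, Zeindler \cite{Z} proved

\begin{theorem}\label{thm_Z}
For $x\in\D$ we have $Z_n(x)\to Z(x)$ in law. For $x_1,\dots,x_p\in\D$ and $s_1,\dots,s_p\in\N$,
$$\lim_{n\to\infty}\mathbb E\Bigl[\prod_{j}Z_n(x_j)^{s_j}\Bigr]=\mathbb E\Bigl[\prod_jZ(x_j)^{s_j}\Bigr]
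=\prod_{k\in\N^p\setminus\{0\}}\bigl(1-x_1^{k_1}\cdots x_p^{k_p}\bigr)^{-\prod_j(-1)^{k_j}\binom{s_j}{k_j}}.$$
\end{theorem}

Moments involving complex conjugates are included, because $\overline{Z(x)}=Z(\overline x)$. Zeindler also extended the formula to complex exponents. His proof of the convergence in law needs the Feller coupling, and the first open question in \cite[section 5]{Z} is whether $Z(x)$ is determined by its moments. Coste, Lambert and Zhu \cite{CLZ} later proved convergence as random analytic functions, also for sums of permutation matrices. They use traces, so the question does not arise for them.

We answer the question and examine how much the moment formula can say about the law. Call a set $A\subset\D\setminus\{0\}$ \emph{determining} if the joint integer moments of $Z(x)$ and $\overline{Z(x)}$, $x\in A$, determine the law of $(Z(x))_{x\in A}$. We prove the following.
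\begin{enumerate}
\item[(i)] A nonempty finite set which misses $(0,1)$ is not determining (section~\ref{sec_finite}).
\item[(ii)] Every set which meets $(0,1)$ is determining (section~\ref{sec_positive}).
\item[(iii)] Every set with $\sum_{x\in A}(1-|x|)=\infty$ is determining. Divergence of $\sum_{x\in A}(1-|x|)^\beta$ for all $\beta<1$ is not enough (section~\ref{sec_infinite}).
\item[(iv)] Let $x\notin[0,1)$, and take a sequence of positive exponents of which $(\delta+o(1))\log\E{|Z(x)|^T}$ lie below $T$. These moments determine the law of $|Z(x)|$ if $\delta>1/\pi$, and do not if $\delta<1/\pi$ (section~\ref{sec_real}).
\end{enumerate}
In particular, $Z(x)$ is determined by its moments if and only if $x\in[0,1)$.

The closest earlier result known to us is the indeterminacy of $a^X$ for real $a>1$ and Poisson $X$, see Ostrovska and Turan \cite[example 2.1]{OT}. Measures on geometric progressions were studied before by Berg \cite{Berg}. This settles the case of one negative point, where $(1-x)^{Y_1}$ is an independent factor of $Z(x)$. Our proof of (i) uses the same kind of perturbation, along a suitably chosen ray of cycle types.

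The joint problem cannot be read off from the marginals. Petersen \cite{P} showed that determinate marginals give a determinate joint law, but the converse is false in general. By (ii), a single positive point makes the joint law determinate, however many indeterminate coordinates are present. The reason is that one value of $Z$ almost surely reveals all but finitely many cycle counts. We prove this with a counting argument and Schinzel's theorem on primitive divisors.

The example in (iii) needs a different method. We split the Poisson variables into infinitely many independent parts, and each part cancels one family of moments.

\section{Finite sets without a positive point}\label{sec_finite}

In this section we change the law of finitely many cycle counts without changing any moment.

\subsection{Definitions and notation}

\begin{definition}
A \emph{monomial over $A$} is a finite product $P(Z)=\prod_{x\in A}Z(x)^{a_x}\overline{Z(x)}^{\,b_x}$ with $a_x,b_x\in\N$. A family $V=(V(x))_{x\in A}$ of complex random variables \emph{has the moments of $Z$} if $P(V)$ is integrable and $\E{P(V)}=\E{P(Z)}$ for all monomials over $A$. The set $A$ is \emph{determining} if every such $V$ has the same finite-dimensional distributions as $(Z(x))_{x\in A}$.
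\end{definition}

For a complex sequence $u$ with $u_m\to1$ exponentially fast, write $u^Y:=\prod_mu_m^{Y_m}$. Every monomial has this form. For $\theta>0$, let $Y^{(\theta)}$ denote a sequence of independent Poisson variables with means $\theta/m$. Then
\begin{equation}\label{eq_poisson}
\E{u^{Y^{(\theta)}}}=\exp\Bigl(\theta\sum_{m\ge1}\frac{u_m-1}{m}\Bigr).
\end{equation}
This is clear for finite products. The general case follows by dominated convergence, the majorant being the product with $1+|u_m-1|$ in place of $u_m$.

\begin{theorem}\label{thm_finite}
Let $A=\{x_1,\dots,x_p\}\subset\D\setminus[0,1)$ with $p\ge1$. There are $M$ and $h=h(Y_1,\dots,Y_M)$ with values in $[-1,1]$ such that $\E{hP(Z)}=0$ for all monomials over $A$, including $P=1$. For each $0<\epsilon<1$ and each $j$, the laws of $|Z(x_j)|$ under $(1+\epsilon h)\mathbb P$ and under $\mathbb P$ are different. Hence $A$ is not determining.
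\end{theorem}

\subsection{A corollary for permutations}

\begin{corollary}
Let $A$ be as in theorem~\ref{thm_finite} and $0<\epsilon<1/2$. For large $n$ there are conjugation invariant probability measures on $S_n$, with densities in $[1-2\epsilon,1+2\epsilon]$ relative to the uniform measure, with the following properties. All joint moments of $Z_n$ on $A$ have the limits given in theorem~\ref{thm_Z}. For each $x\in A$, $Z_n(x)$ converges to a law different from that of $Z(x)$.
\end{corollary}

\begin{proof}
Take the density proportional to $1+\epsilon h_n$, where $h_n:=h(C_1^{(n)},\dots,C_M^{(n)})$. The Feller coupling gives $\mathbb E|C_m^{(n)}-Y_m|\le2/(n+1)$ for $m\le n$, see \cite[section 3]{Z}. So $h_n\to h$ and $Z_n(x)\to Z(x)$ in probability, and $\E{h_n}\to0$. By theorem~\ref{thm_Z}, each sequence $P(Z_n)$ is bounded in $L^2$. The laws and the moments therefore converge to those under $(1+\epsilon h)\mathbb P$.
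\end{proof}

\subsection{Proof of theorem~\ref{thm_finite}}

We first find a cycle type whose characteristic polynomial has modulus greater than $1$ on all of $A$.

\begin{lemma}\label{lem_direction}
There are $M$ and $\nu\in\N^M$ such that $w_j:=\prod_{m\le M}(1-x_j^m)^{\nu_m}$ satisfies $|w_j|>1$ for all $j$.
\end{lemma}

\begin{proof}
Put $v_m:=(\log|1-x_j^m|)_{j\le p}$. It suffices to show that the convex cone generated by the $v_m$ meets $(0,\infty)^p$. The coefficients can then be taken rational, and hence integral.

If the two sets are disjoint, separation gives $a\in[0,\infty)^p\setminus\{0\}$ with $a\cdot v_m\le0$ for all $m$. Let $r$ be the largest $|x_j|$ with $a_j>0$, and let $\varphi_j$ be the argument of $x_j$. Then
$$r^{-m}\,a\cdot v_m=-T(m)+o(1),\qquad T(m):=\sum_{|x_j|=r}a_j\cos(m\varphi_j).$$
Thus $\liminf T(m)\ge0$. No $\varphi_j$ is a multiple of $2\pi$, so $T$ has Ces\`aro mean $0$. It follows that $|T|$ and $T^2$ have mean $0$ as well. But $\cos(m\varphi)\cos(m\varphi')$ has nonnegative mean, and the mean is at least $1/2$ if $\varphi=\varphi'$. So $T^2$ has positive mean, a contradiction.
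\end{proof}

Using multi-index notation, set
$$F(z):=\prod_{a,b\in\N^p}\Bigl(1-\frac{z}{w^a\overline w^{\,b}}\Bigr)=\sum_{k\ge0}c_kz^k.$$
For each $0<\delta\le1$ we have $\sum_{a,b}|w^a\overline w^{\,b}|^{-\delta}<\infty$ and $\log(1+t)\le t^\delta/\delta$. Hence $F$ is entire and $\log|F(z)|\le C_\delta|z|^\delta$. The $c_k$ are real, and Cauchy's estimate on $|z|=k^{1/\delta}$ gives $|c_k|\le e^{C_\delta k}k^{-k/\delta}$. On the other hand,
$$\pi_k:=\Pb{(Y_1,\dots,Y_M)=k\nu}\ge e^{-Ck\log k}\qquad(k\ge2)$$
for some $C$. Taking $\delta<1/C$ shows that $c_k/\pi_k$ is bounded.

Define $h(k\nu):=\eta c_k/\pi_k$ for $k\in\N$ and $h:=0$ elsewhere, with $\eta>0$ so small that $|h|\le1$. If $P(Z)=u^Y$ is the monomial with exponents $a,b$, then
$$\E{hP(Z)}=\eta F(w^a\overline w^{\,b})\ \mathbb E\Bigl[\prod_{m>M}u_m^{Y_m}\Bigr]=0.$$
In the same way, $\E{h|Z(x_j)|^s}$ is a positive multiple of $F(|w_j|^s)$. This is nonzero for all but countably many $s>0$, so the two laws of $|Z(x_j)|$ differ.\qed

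\section{Sets with a positive point}\label{sec_positive}

We now show that the cycle counts can almost be recovered from one value of $Z$.

\begin{theorem}\label{thm_rigid}
Let $x\in(0,1)$. There are $m_0\in\N$ and a Borel set $\Omega$ of bounded sequences in $\N$ with $\Pb{Y\in\Omega}=1$, such that for $y,y'\in\Omega$
$$\prod_m(1-x^m)^{y_m}=\prod_m(1-x^m)^{y'_m}\quad\Longrightarrow\quad y_m=y'_m\text{ for all }m>m_0.$$
If $x$ is transcendental, one can take $m_0=0$.
\end{theorem}

\textbf{Remark}: $m_0=0$ is not always possible, since $1-x=(1-x^2)^2$ for $x=(\sqrt5-1)/2$.

\subsection{A corollary of theorem~\ref{thm_rigid}}

The passage to fibres in the next proof is a known technique, see Putinar and Schm\"udgen \cite[section 8]{PS}.

\begin{corollary}\label{cor_positive}
Every set $A\subset\D\setminus\{0\}$ which meets $(0,1)$ is determining.
\end{corollary}

\begin{proof}
Let $V$ have the moments of $Z$. Take $x_0\in A\cap(0,1)$ and $x_1,\dots,x_p\in A$. A compactly supported law on $\C^p$ is determined by its moments. Since $0<Z(x_0)\le1$, the variables $Z(x_0)$ and $V(x_0)$ have the same law $\mu$.

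Let $\kappa_t$ be the conditional law of $(Z(x_j))_{j\ge1}$ given $Z(x_0)=t$, and define $\kappa_t'$ likewise for $V$. For each monomial $P$ in $p$ variables, the finite complex measures $(\int P\,d\kappa_t)\mu(dt)$ and $(\int P\,d\kappa'_t)\mu(dt)$ on $[0,1]$ have the same moments, so they are equal. Hence $\kappa_t$ and $\kappa_t'$ have the same finite moments for almost all $t$.

Only finitely many $y\in\Omega$ give the value $Z(x_0)=t$. Indeed, they all agree beyond $m_0$, and $(1-x_0^m)^{y_m}\ge t>0$ bounds the other entries. So $\kappa_t$ has finite support for almost all $t$, and $\kappa_t'=\kappa_t$ follows.
\end{proof}

\subsection{Proof of theorem~\ref{thm_rigid}}

Put $\ell_m:=-\log(1-x^m)=\sum_{k\ge1}x^{mk}/k$, so that $0<\ell_{m+1}\le x\ell_m$. Fix an integer $G\ge1$ with $c:=1-x/(1-x^G)>0$.

\underline{Step 1}: sparse sequences.
Call $y$ \emph{sparse beyond $M$} if $y_m+\dots+y_{m+G-1}\le1$ for all $m>M$. For $Y$, this inequality fails at a given $m$ with probability at most $(G/m)^2$. By the Borel--Cantelli lemma, $Y$ is almost surely sparse beyond some $M$.

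Suppose that $y,y'$ are sparse beyond $M$ and that $d:=y-y'$ satisfies $\sum_md_m\ell_m=0$. We claim that
\begin{equation}\label{eq_relation}
|d_m|=1\quad\text{and}\quad c\,\ell_m\le\Bigl|\sum_{j<m}d_j\ell_j\Bigr|\le\frac{\ell_m}{1-x}\qquad\text{whenever }m>M,\ d_m\ne0.
\end{equation}
The first statement is clear, and by symmetry we may take $d_m=1$. The sum over $j<m$ is the negative of the sum over $j\ge m$. The latter is at most $\ell_m/(1-x)$ and at least
$$\ell_m-\sum_{j>m}y_j'\ell_j\ge\ell_m(1-x-x^{1+G}-x^{1+2G}-\cdots)=c\,\ell_m.$$

\underline{Step 2}: relations with infinite support.
Fix an initial segment, that is, $M$ and integers $d_1,\dots,d_M$. Consider its continuations $d$ which have infinite support and satisfy \eqref{eq_relation}. Let $m_1<m_2<\cdots$ be the support of $d$ beyond $M$.

The first $i$ positions and signs determine $\sum_{j<m_{i+1}}d_j\ell_j$. By \eqref{eq_relation}, they confine $\ell_{m_{i+1}}$ to an interval whose endpoints have ratio $c(1-x)$. As $\ell_{m+1}\le x\ell_m$, this leaves at most $K=K(x)$ values for $m_{i+1}$. So at most $(2K)^{2k}$ tuples $(m_1,\dots,m_{2k})$ occur.

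Let $E_k$ be the set of $y$ which are nonzero at $k$ or more positions of one of these tuples. Since $\Pb{Y_m\ne0}\le1/m$, and a product of $k$ distinct positive integers is at least $k!$, we get
$$\Pb{Y\in E_k}\le(2K)^{2k}\binom{2k}{k}\frac1{k!}.$$
This is summable in $k$. Let $\Omega$ consist of the $y$ which are sparse beyond some $M$ and which, for every initial segment, lie in only finitely many $E_k$. There are countably many initial segments, so $\Omega$ is Borel and $\Pb{Y\in\Omega}=1$.

Now let $y,y'\in\Omega$ give the same product, and suppose that $d=y-y'$ has infinite support. By step 1, $d$ is one of the continuations above. At each $m_i$, one of $y,y'$ is nonzero. So for every $k$ one of $y,y'$ lies in $E_k$, contrary to the definition of $\Omega$.

\underline{Step 3}: relations with finite support.
It remains to treat a finite relation $\prod_{j\le m}(1-x^j)^{d_j}=1$ with $d_m\ne0$. If $x$ is transcendental, this is an identity of rational functions. That is impossible, since the left side has order $d_m$ at a primitive $m$-th root of unity.

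If $x$ is algebraic, write $x=\alpha/\beta$ with coprime integers $\alpha,\beta$ of a suitable number field. Schinzel's theorem \cite{Sch} concerns nonzero coprime integers whose quotient is not a root of unity. It gives an $m_0$ such that, for each $m>m_0$, some prime ideal $\mathfrak p$ divides $\alpha^m-\beta^m$ but no $\alpha^j-\beta^j$ with $1\le j<m$. Such a $\mathfrak p$ does not divide $\beta$. For $m>m_0$, the $\mathfrak p$-adic valuation of our product would therefore be a nonzero multiple of $d_m$. Hence $m\le m_0$.\qed

\section{Infinite sets}\label{sec_infinite}

Infinite sets can be determining without a positive point. We give a sufficient condition and then show that its exponent is optimal.

\begin{theorem}\label{thm_blaschke}
Every $A\subset\D\setminus\{0\}$ with $\sum_{x\in A}(1-|x|)=\infty$ is determining.
\end{theorem}

Together with theorem~\ref{thm_finite} and corollary~\ref{cor_positive}, this gives

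\begin{corollary}
A nonempty set $A\subset\D\setminus\{0\}$ with $\sup_{x\in A}|x|<1$ is determining if and only if it is infinite or meets $(0,1)$. For instance, $[-\frac12,-\frac14]$ is determining, but none of its nonempty finite subsets is.
\end{corollary}

\begin{theorem}\label{thm_example}
For every $0<\epsilon<1$ there are a countable set $A\subset(-1,0)$ with
$$\sum_{x\in A}(1-|x|)^\beta=\infty\qquad\text{for all }\beta<1$$
and a family $(V(x))_{x\in A}$ with the moments of $Z$, such that $\Pb{V(x)=0\text{ for all }x\in A}\ge1-\epsilon$.
\end{theorem}

Almost surely $Z$ has no zeros in $\D$, so this set is not determining.

\subsection{Proof of theorem~\ref{thm_blaschke}}

Write a finite linear combination of values of $Z$ as $L=\sum_xc_xZ(x)/(1-x)$, and put $\hat c(k):=\sum_xc_xx^k$ for $k\in\N$.

\begin{lemma}\label{lem_multiplier}
We have $\|L\|_2^2=\sum_k|\hat c(k)|^2$. For every monomial $P$ over $\D$ there is a constant $C_P$ with $\|L\,P(Z)\|_2\le C_P\|L\|_2$ for all $L$.
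\end{lemma}

\begin{proof}
Write $|P(Z)|^2=u^Y$ with $u_m>0$. The function $G(t):=\exp\sum_m(u_m-1)t^m/m$ is holomorphic and zero-free on a neighbourhood of $\overline\D$. So $G(t)/(1-t)=\sum g_kt^k$ has bounded coefficients, and $1/G(t)=\sum b_jt^j$ has summable coefficients. By \eqref{eq_poisson},
$$\E{|P(Z)|^2\,\frac{Z(x)}{1-x}\,\frac{\overline{Z(y)}}{1-\overline y}}=\frac{G(1)}{G(x)\overline{G(y)}}\cdot\frac{G(x\overline y)}{1-x\overline y}.$$
Hence
$$\|L\,P(Z)\|_2^2=G(1)\sum_kg_k\Bigl|\sum_jb_j\hat c(k+j)\Bigr|^2\le G(1)\sup_k|g_k|\Bigl(\sum_j|b_j|\Bigr)^2\sum_k|\hat c(k)|^2.$$
For $P=1$ we have $G=1$, and the equality gives the first claim.
\end{proof}

By corollary~\ref{cor_positive} we may assume $\frac12\notin A$. The zeros of a nonzero function in the Hardy space $H^2$ satisfy the Blaschke condition. So the sequences $(x^k)_{k\in\N}$, $x\in A$, span a dense subspace of $\ell^2$. By the lemma, there are linear forms $L_n$ in the variables indexed by $A$ with $L_n(Z)\to Z_*:=Z(\frac12)$ in $L^2$.

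Let $V$ have the moments of $Z$ on $A$. Then $L_n(V)$ converges in $L^2$ to some $V_*$. This limit is real, because the imaginary parts of $L_n(V)$ and $L_n(Z)$ have the same norm. We prove by induction on $k$ that
\begin{equation}\label{eq_induction}
V_*^jP(V)\text{ is integrable and }\E{V_*^jP(V)}=\E{Z_*^jP(Z)}
\end{equation}
for all $j\le2k$ and all monomials $P$ over $A$. The case $k=0$ is our assumption.

Assume the claim for $k$. Lemma~\ref{lem_multiplier} gives $L_n(Z)Z_*^kP(Z)\to Z_*^{k+1}P(Z)$ in $L^2$. By \eqref{eq_induction} with $j=2k$, the sequence $L_n(V)V_*^kP(V)$ is Cauchy in $L^2$. Its limit is $V_*^{k+1}P(V)$, as one sees from convergence in probability. Take its inner products with $V_*^k$ and with $L_n(V)V_*^k$, and let $n\to\infty$. This gives \eqref{eq_induction} for $j=2k+1$ and $j=2k+2$.

So $V$, extended by $V(\frac12):=V_*$, has the moments of $Z$ on $A\cup\{\frac12\}$. Corollary~\ref{cor_positive} finishes the proof.\qed

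\subsection{The cost of a family of moments}

In the rest of this section, $\F$ denotes a set of positive sequences $u$, each tending to $1$ exponentially fast. We identify a monomial $u^Y$ over a set of real points with its sequence $u$.

\begin{definition}
We let $\cost(\F)$ be the infimum of the $\theta>0$ with the following property. On some probability space carrying $Y^{(\theta)}$ there is a random variable $h\in[-1,1]$ with
$$\E{h}\ge1-\theta\qquad\text{and}\qquad\E{h\,u^{Y^{(\theta)}}}=0\quad\text{for all }u\in\F.$$
\end{definition}

The choice $h=0$ shows that $\cost(\F)\le1$.

\begin{lemma}\label{lem_subadd}
For countably many sets, $\cost(\bigcup_i\F_i)\le\sum_i\cost(\F_i)$.
\end{lemma}

\begin{proof}
Take independent pairs $(Y^{(\theta_i)},h_i)$ as in the definition. We may assume $\theta:=\sum_i\theta_i<1$. Put $Y^{(\theta)}:=\sum_iY^{(\theta_i)}$ and $h:=\prod_ih_i$. The product converges almost surely, because $\sum_i\E{1-h_i}\le\theta$. Moreover $\E h=\prod_i\E{h_i}\ge1-\theta$. For $u\in\F_i$, the variable $h\,u^{Y^{(\theta)}}$ is the product of $h_iu^{Y^{(\theta_i)}}$ and an independent integrable factor. So it has mean $0$.
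\end{proof}

The next two lemmas bound the cost of a set lying in a hyperplane or in an algebraic hypersurface. For a real sequence $c$ we put
$$\|c\|:=\max\Bigl(\sup_mm|c_m|,\ \bigl(\textstyle\sum_mmc_m^2\bigr)^{1/2}\Bigr).$$

\begin{lemma}\label{lem_linear}
Let $c$ be real and exponentially decaying. If $\sum_mc_m(u_m-1)=1$ for all $u\in\F$, then $\cost(\F)\le2\|c\|$.
\end{lemma}

\begin{proof}
We may assume $c\ne0$. Put $\theta:=\frac\pi2\|c\|$, and define $t_m\in[-\frac\pi2,\frac\pi2]$ by $\sin t_m=mc_m/\|c\|$. Let
$$h:=\cos\Bigl(\sum_mt_mY_m^{(\theta)}-\frac\pi2\sum_mc_m\Bigr).$$
Applying \eqref{eq_poisson} to the sequence $u_me^{it_m}$ gives
$$\E{h\,u^{Y^{(\theta)}}}=\exp\Bigl(\theta\sum_m\frac{u_m\cos t_m-1}m\Bigr)\cos\Bigl(\frac\pi2\sum_mc_m(u_m-1)\Bigr).$$
This vanishes on $\F$. Taking $u\equiv1$ and using $1-\cos t_m\le\sin^2t_m$, we get $\E h\ge e^{-\theta}\ge1-\theta$.
\end{proof}

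\begin{lemma}\label{lem_poly}
Let $Q(u)=\sum_yq_yu^y$ be a real polynomial in $u_1,\dots,u_M$ of degree at most $K$, without constant term. Suppose that $Q=1$ on $\F$ and that $|q_y|\le\tau^K$ for all $y$, where $\tau>0$. Then $\cost(\F)\le2KM\tau$.
\end{lemma}

\begin{proof}
We may assume $\theta:=2KM\tau<1$. Put $\mu:=K\tau$. As $\mu\le\theta/M$, we can split off from $Y^{(\theta)}$ a vector $X=(X_1,\dots,X_M)$ of independent Poisson variables of mean $\mu$, independent of the remainder. Set $h:=1$ if $X=0$, and $h:=-q_y\,y!\,\mu^{-|y|}$ if $X=y\ne0$.

For $|y|\le K$ we have $y!\le K^{|y|}$, so $|h|\le1$. Further, $\E{h\,u^X}=e^{-M\mu}(1-Q(u))$ vanishes on $\F$, and $\E h\ge2e^{-M\mu}-1\ge1-\theta$.
\end{proof}

\subsection{Adding a cluster of points}

\begin{lemma}\label{lem_cluster}
Fix $0<\eta\le1$ and a finite, possibly empty, set $A_0\subset(-1,-\frac12]$. For a large integer $N$ put
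$$\rho:=1-N^{-2-\eta},\qquad T_N:=\{-\rho^i:\ N\le i<2N\}.$$
Let $\F_N$ be the set of monomials over $A_0\cup T_N$ with at least one factor from $T_N$. Then $\cost(\F_N)\to0$ as $N\to\infty$.
\end{lemma}

\begin{proof}
For large $N$, the set $T_N$ lies in $(-1,-\frac12]$ and is disjoint from $A_0$. Let $v$ be a monomial over $A_0$ of degree $b$, and let $d\ge1$. Denote by $\F(v,d)$ the set of products of $v$ with a monomial of degree $d$ over $T_N$. Put $D:=b+d$ and $q:=|A_0|$. There are at most $D^q$ pairs $(v,d)$ with a given $D$. By lemma~\ref{lem_subadd}, it suffices to bound the sum of their costs.

Let $u\in\F(v,d)$ have exponent $a_i$ at $-\rho^i$. Put $L:=2dN$ and expand $\prod_i(1+z^i)^{a_i}=\sum_{l=0}^Ln_lz^l$. Then
\begin{equation}\label{eq_structure}
\frac{u_m}{v_m}=\sum_{l=0}^Ln_l\rho^{lm}\ \ (m\text{ odd}),\qquad\sum_{l=0}^Ln_l=2^d,\qquad n_i=a_i\ \ (N\le i<2N).
\end{equation}
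Since all points lie in $(-1,-\frac12]$, we also have
\begin{equation}\label{eq_lower}
v_m\ge1\ \ (m\text{ odd}),\qquad v_1,v_3\ge(9/8)^b,\qquad u_1\ge(3/2)^D.
\end{equation}

\underline{Case $D>\log^2N$}.
For $N\le i<2N$, consider the odd polynomial
$$\frac t{\rho^i}\prod_{0\le l\le L,\ l\ne i}\frac{t^2-\rho^{2l}}{\rho^{2i}-\rho^{2l}}=\sum_mc_{i,m}t^m$$
of degree $M:=2L+1\le5DN$. It equals $1$ at $\rho^i$ and $0$ at the other $\rho^l$. Each denominator in the product has modulus at least $\rho^{2i}(1-\rho^2)\ge N^{-3}/4$. So $\sum_m|c_{i,m}|\le2(8N^3)^L\le N^{4L}$ for $N\ge16$. By \eqref{eq_structure}, the linear form $\Lambda_i(u):=\sum_mc_{i,m}u_m/v_m$ takes the value $a_i$.

Let $u^{(a)}$ be the element of $\F(v,d)$ with exponents $a$. Put $k:=D^2N^2$ and
$$Q(u):=\sum_{|a|=d}\Bigl(\frac{u_1}{u_1^{(a)}}\Bigr)^k\prod_i\binom{\Lambda_i(u)}{a_i}.$$
If $|a|=|a'|$, then $\prod_i\binom{a_i'}{a_i}$ is $1$ for $a=a'$ and $0$ otherwise. Hence $Q=1$ on $\F(v,d)$. The polynomial $Q$ has no constant term and has degree at most $K:=2k$. By \eqref{eq_lower}, the sum of the moduli of its coefficients is at most
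$$N^d(N^{4L}+d)^d\,(2/3)^{Dk}\le4^k(2/3)^{Dk}$$
for large $N$, uniformly in $(v,d)$, since $N^d(N^{4L}+d)^d=\exp O(d^2N\log N)$. Lemma~\ref{lem_poly} with $\tau=2(2/3)^{D/2}$ gives
$$\cost\F(v,d)\le40D^3N^3(2/3)^{D/2}.$$
The total cost in this case is at most $40N^3\sum_{D>\log^2N}D^{q+3}(2/3)^{D/2}$, which tends to $0$.

\underline{Case $D\le\log^2N$}.
We construct an odd function which equals $1$ at all the points $\rho^l$ and has small coefficients. Fix an odd number $J$, and set
$$R(t):=\frac1{\lambda_J}\sum_{n\le J,\ n\text{ odd}}\frac{3t^n-t^{3n}}{2n}=\sum_mr_mt^m,\qquad\lambda_J:=\sum_{n\le J,\ n\text{ odd}}\frac1n.$$
Then $R$ is odd, $R(1)=1$ and $R'(1)=0$. We have $m|r_m|\le3/(2\lambda_J)$ and $\sum|r_m|\le2$, whence $\|r\|\le2\lambda_J^{-1/2}$. The positive $r_m$ have sum at most $3/2$.

Next put
$$B(t):=\prod_{l=1}^L\frac{\rho^l-t}{1-\rho^lt},\qquad\kappa:=\sum_{l=1}^L(1-\rho^l)\le L^2(1-\rho)\le4N^{-\eta}\log^4N.$$
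For $|t|\le1$ and $0<s<1$ we have $|1-st|\ge|1-t|/2$. The factor $(s-t)/(1-st)$ has modulus at most $1$, equals $1-(1-s)(1+t)/(1-st)$, and has derivative $-(1-s^2)/(1-st)^2$. Therefore
$$|B(t)-1|\le\frac{4\kappa}{|1-t|},\qquad|B'(t)|\le\frac{8\kappa}{|1-t|^2}\qquad(|t|\le1).$$
Since $1-R$ has a zero of order at least two at $1$, the function $W:=(1-R)(B-1)$ and its derivative are $O_J(\kappa)$ on $\overline\D$. Let $\Phi:=(1-R)B=1-R+W$. As in Newman's rational approximation of $|x|$ \cite{N}, we form the quotient
$$H(t):=\frac{\Phi(-t)-\Phi(t)}{\Phi(-t)+\Phi(t)}=\frac{2R(t)+W(-t)-W(t)}{2+W(-t)+W(t)}=\sum_m(r_m+e_m)t^m.$$
For large $N$, this is an odd real rational function without poles in $\overline\D$. It equals $1$ at $\rho^l$ for $0\le l\le L$, because $\Phi$ vanishes there. Moreover $H'-R'=O_J(\kappa)$ on $\overline\D$. Parseval's identity gives $\sum m^2e_m^2=O_J(\kappa^2)$, so both $\|e\|$ and $\sum|e_m|$ are $O_J(\kappa)$.

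Put $c_m:=(r_m+e_m)/v_m$. This sequence decays exponentially and vanishes for even $m$. By \eqref{eq_structure}, every $u\in\F(v,d)$ satisfies
$$\sum_mc_m(u_m-1)=\sum_ln_lH(\rho^l)-\sum_mc_m=2^d-\sum_mc_m=:\Delta.$$
The number $\Delta$ does not depend on $u$. For large $N$ we have $\sum c_m\le7/4$, so $\Delta\ge2^d/8$. We apply lemma~\ref{lem_linear} to $c/\Delta$, once for the given $J$ and once for $J=1$. With \eqref{eq_lower} this yields
$$\cost\F(v,d)\le32\cdot2^{-d}\min\bigl(\lambda_J^{-1/2},(8/9)^b\bigr)+O_J(N^{-\eta}\log^4N).$$
The total cost in this case is therefore at most
$$32\sum_{b\ge0}(b+1)^q\min\bigl(\lambda_J^{-1/2},(8/9)^b\bigr)+O_J\bigl(N^{-\eta}(\log N)^{2q+6}\bigr).$$
Let $N\to\infty$ and then $J\to\infty$. The sum tends to $0$ by dominated convergence.
\end{proof}

\subsection{Proof of theorem~\ref{thm_example}}

We start from the empty set and apply lemma~\ref{lem_cluster} repeatedly. At step $j$ we take $\eta=1/j$, let $A_0$ be the union of the earlier clusters, and choose $N=N_j$ so large that the cost is less than $2^{-j}\epsilon$. Let $A$ be the union of all clusters.

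The points of the $j$-th cluster satisfy $1-|x|\ge1-\rho^{N_j}\ge\frac12N_j^{-1-1/j}$. For $0<\beta<1$, this cluster contributes at least $\frac12N_j^{1-\beta(1+1/j)}$ to $\sum(1-|x|)^\beta$. This is at least $\frac12$ for large $j$, so the sum diverges.

Each nonconstant monomial over $A$ is covered at the step which adds its last cluster. By lemma~\ref{lem_subadd}, these monomials together have cost less than $\epsilon$. Take corresponding $\theta<\epsilon$, $Y^{(\theta)}$ and $h$. Realize $Y$ as the sum of $Y^{(\theta)}$ and an independent $Y^{(1-\theta)}$. Then $\E h\ge1-\epsilon$, and $\E{hP(Z)}=0$ for all nonconstant monomials over $A$. Let $V$ have the law
$$\E{(1-h)\,\mathbf 1\{(Z(x))_{x\in A}\in\cdot\,\}}+\E h\,\delta_0$$
on $\R^A$. This is a probability measure with the moments of $Z$, and it gives mass at least $1-\epsilon$ to the zero function.\qed

\section{Real exponents}\label{sec_real}

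The moments of non-integer order are also computed in \cite{Z}. We now ask how many of them are needed at one point $x\in\D\setminus[0,1)$.

By lemma~\ref{lem_direction}, $w:=\max_m|1-x^m|$ is greater than $1$. The maximum is attained on a finite set $I$, and we put $\lambda:=\sum_{m\in I}1/m$. There is $w'\in[1,w)$ with $|1-x^m|\le w'$ for $m\notin I$. For these $m$ and $s\ge1$ we have $\bigl||1-x^m|^s-1\bigr|\le s\,w'^s|x|^m$. So \eqref{eq_poisson} gives
\begin{equation}\label{eq_growth}
\log\E{|Z(x)|^s}\sim\lambda w^s\qquad(s\to\infty).
\end{equation}

\begin{theorem}\label{thm_real}
Let $x\in\D\setminus[0,1)$ and $0<s_1<s_2<\cdots\to\infty$. Assume that
$$\delta:=\lim_{T\to\infty}\frac{\#\{k:\ s_k\le T\}}{\lambda w^T}$$
exists and is finite. If $\delta>1/\pi$, the numbers $\E{|Z(x)|^{s_k}}$ determine the law of $|Z(x)|$ among the laws on $[0,\infty)$. If $\delta<1/\pi$, they do not.
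\end{theorem}

The integers thus fall short by an exponential factor. The proof adapts the classical argument for Carlson's theorem, see \cite[chapter 9]{Boas}.

\begin{proof}
Put $t_k:=w^{s_k}$, so that $k/t_k\to\delta\lambda$.

\underline{Case $\delta<1/\pi$}.
Comparison with the product for $\sinh$ shows that
$$F(z):=(1-z)\prod_k(1-z^2/t_k^2)=\sum_nc_nz^n$$
has exponential type at most $\pi\delta\lambda<\lambda$. Hence $c_nn!\lambda^{-n}$ is bounded. The variable $X:=\sum_{m\in I}Y_m$ is Poisson with mean $\lambda$. Put $h:=\eta\,c_XX!\,\lambda^{-X}$, with $\eta>0$ so small that $|h|\le1$. Then $\E{h|Z(x)|^s}$ is a positive multiple of $F(w^s)$. It vanishes for $s=0$ and for all $s_k$, but not for all $s>0$. So the measure $(1+h)\mathbb P$ gives a second law with the prescribed moments.

\underline{Case $\delta>1/\pi$}.
Let $V\ge0$ have the prescribed moments. For $0<\sigma\le s_k$ we have $\E{V^\sigma}\le1+\E{|Z(x)|^{s_k}}$. Since $t_{k+1}/t_k\to1$, \eqref{eq_growth} gives $\E{V^\sigma}\le\exp((\lambda+o(1))w^\sigma)$. Thus $f(s):=\E{|Z(x)|^s}-\E{V^s}$ is holomorphic for $\Re s>0$, and
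$$g(z):=f\bigl(\Log(z+2)/\log w\bigr)$$
is holomorphic for $\Re z\ge0$, with $\log|g(z)|\le(\lambda+o(1))|z|$. It vanishes at the positive points $z_k:=t_k-2$. If $g\not\equiv0$, Carleman's formula \cite[section 1.2]{Boas} gives
\begin{align*}
\sum_{1<z_k<R}\Bigl(\frac1{z_k}-\frac{z_k}{R^2}\Bigr)\le{}&\frac1{2\pi}\int_1^R\Bigl(\frac1{y^2}-\frac1{R^2}\Bigr)\log|g(iy)g(-iy)|\,dy\\
&+\frac1{\pi R}\int_{-\pi/2}^{\pi/2}\log|g(Re^{i\varphi})|\cos\varphi\,d\varphi+O(1).
\end{align*}
The left side is $(\delta\lambda+o(1))\log R$, while the right side is at most $(\lambda/\pi+o(1))\log R$. This is a contradiction, so $f\equiv0$. By uniqueness of the Mellin transform on $\Re s=1$, the laws of $V$ and $|Z(x)|$ agree on $(0,\infty)$. Hence they are equal.
\end{proof}

\section{Concluding Remarks}

We have classified the determining sets which stay away from the unit circle. For sets which approach the circle, we have shown that the condition of theorem~\ref{thm_blaschke} is optimal on the scale of powers, but we have no complete classification. Two questions remain.
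\begin{enumerate}
\item Does every nonempty $A\subset(-1,0)$ with $\sum_{x\in A}(1-|x|)<\infty$ fail to be determining?
\item Which sequences of exponents determine the law of $|Z(x)|$ in the critical case $\delta=1/\pi$ of theorem~\ref{thm_real}?
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{Berg} C. Berg, On some indeterminate moment problems for measures on a geometric progression, \emph{J. Comput. Appl. Math.} 99 (1998), 67--75.
\bibitem{Boas} R. P. Boas, \emph{Entire Functions}, Academic Press, 1954.
\bibitem{CZ} N. Cook and O. Zeitouni, Maximum of the characteristic polynomial for a random permutation matrix, arXiv:1806.07549.
\bibitem{CLZ} S. Coste, G. Lambert and Y. Zhu, The characteristic polynomial of sums of random permutations and regular digraphs, arXiv:2204.00524.
\bibitem{HKOS} B. M. Hambly, P. Keevash, N. O'Connell and D. Stark, The characteristic polynomial of a random permutation matrix, \emph{Stochastic Process. Appl.} 90 (2000), 335--346.
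\bibitem{KS} J. P. Keating and N. C. Snaith, Random matrix theory and $\zeta(1/2+it)$, \emph{Comm. Math. Phys.} 214 (2000), 57--89.
\bibitem{N} D. J. Newman, Rational approximation to $|x|$, \emph{Michigan Math. J.} 11 (1964), 11--14.
\bibitem{OT} S. Ostrovska and M. Turan, Discrete Stieltjes classes for log-Heine type distributions, arXiv:1808.03086.
\bibitem{P} L. C. Petersen, On the relation between the multidimensional moment problem and the one-dimensional moment problem, \emph{Math. Scand.} 51 (1982), 361--366.
\bibitem{PS} M. Putinar and K. Schm\"udgen, Multivariate determinateness, arXiv:0810.0840.
\bibitem{Sch} A. Schinzel, Primitive divisors of the expression $A^n-B^n$ in algebraic number fields, \emph{J. Reine Angew. Math.} 268/269 (1974), 27--33.
\bibitem{Z} D. Zeindler, Permutation matrices and the moments of their characteristic polynomials, arXiv:0910.5069.
\end{thebibliography}

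\end{document}
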